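\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\Mb{\overline{\mathcal{M}}}
\def\Hi{\mathcal{H}}
\def\mes{\mathcal{P}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}

\title{Learning in anonymous nonatomic games beyond Lipschitz costs:\\ the critical exponent of fictitious play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study monotone anonymous games whose cost is $\beta$-H\"older in the distribution of actions and grows with power $q\geq 2$ away from the best response. We prove that fictitious play converges in all such games if and only if $\beta>(q-1)/(q+1)$, and we find the optimal exponent of its rate. For first-order mean field games with $\mathcal C^{1,1}$ data and a bounded initial density, the critical exponent is $1/3$.
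\end{abstract}

\tableofcontents

\section{Introduction}

In a first-order mean field game (MFG), in the sense of Lasry, Lions \cite{LL} and Huang, Malham\'e, Caines \cite{HMC}, each member of a continuum of players selects a path $\gamma$ from a given initial position and pays
$$\int_0^T\big(L(\gamma_t,\dot\gamma_t)+f(\gamma_t,m_t)\big)\,\d t+g(\gamma_T,m_T),$$
where $m_t$ is the distribution of the population at time $t$. At an equilibrium all the players predict $(m_t)$ correctly. Fictitious play (Brown \cite{Brown}) is the classical explanation of how they could come to do so: the game is repeated, and everyone responds optimally to the average of the past rounds.

Hadikhanloo \cite{H} treated these MFGs as anonymous games with player dependent action sets and a common cost $J(a,\eta)$, where $a$ is an action and $\eta$ is the distribution of actions. Theorem 3.1 of \cite{H} states that, under compactness and continuity assumptions, fictitious play converges if $J$ is monotone, best responses are unique, and
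\begin{equation}\label{Lip}
\begin{split}
|J(a,\eta)-J(a,\eta')-J(a',\eta)+J(a',\eta')|&\leq C\,\d_V(a,a')\,\d_1(\eta,\eta')^\beta,\\
|J(a,\eta)-J(a,\eta')|&\leq C\,\d_1(\eta,\eta')^\beta
\end{split}
\end{equation}
hold with $\beta=1$. No rate is given. The purpose of this article is to determine how much regularity is really needed, and what rate it buys.

Later work on monotone games went in other directions. Hadikhanloo, Silva \cite{HSi} treated finite MFGs, and Hadikhanloo, Laraki, Mertikopoulos, Sorin \cite{HLMS} treated population games. Perrin et al.\ \cite{Perrin} obtained the rate $1/t$ in continuous time. For monotone $\mathcal C^1$ operators in finite dimension, Hough \cite{Hough} proved convergence without uniqueness of best responses, and the rate $n^{-1/2}$ on strongly convex sets. Harks \cite{Harks} obtained the rate $1/n$ on polytopes under a coercivity condition, and Chen, Mazumdar \cite{CM} obtained rates for smoothed best responses. Monotonicity and smoothness alone give no universal polynomial rate (Abernethy, Lazarsfeld, Wibisono \cite{ALW}). Potential MFGs are handled by a descent argument which is not available here (Cardaliaguet, Hadikhanloo \cite{CH}, Lavigne, Pfeiffer \cite{LP}, Meynard \cite{Meynard}).

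Our main result (Theorem \ref{Main}) replaces \eqref{Lip} by one condition, which balances the regularity of the cost against the sharpness of its minimum. It contains the theorem of \cite{H}, and it shows that the first line of \eqref{Lip} can be deleted there. If the cost grows with power $q\geq2$ away from the best response, the condition follows from the first line of \eqref{Lip} as soon as $\beta>\beta_q$. The exploitability is then $O(n^{-\kappa})$ when $0<\kappa<1$, where
\begin{equation}\label{kappa}
\beta_q=\frac{q-1}{q+1},\qquad \kappa=\frac{(q+1)\beta-(q-1)}{q-1-\beta}.
\end{equation}
Both exponents are optimal (Theorem \ref{Sharp}), and fictitious play can cycle when $\beta=\beta_q$. Since $\beta_q\to1$, the theorem of \cite{H} is false for every $\beta<1$ if no growth is assumed. First-order MFGs with $\mathcal C^{1,1}$ data and a bounded initial density have almost quadratic growth on average, without any convexity in the state. For them we prove convergence when $\beta>1/3$ and give counterexamples when $\beta<1/3$ (Theorems \ref{MFG} and \ref{MFGsharp}). We do not settle the value $\beta=1/3$ in this last class. We keep the uniqueness of best responses throughout.

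As in Hofbauer, Sandholm \cite{HS} and in \cite{H}, the proof follows the exploitability of the belief. Comparing consecutive rounds, as is done in \cite{H}, would require $\beta>(q-1)/q$. We apply monotonicity instead to beliefs which the players never hold, in which the recent past is overwritten by the current best response. This shows that the oscillation of the best responses decays from each time scale to the next. For the counterexamples we prescribe the whole sequence of play and then interpolate a cost, in the spirit of Taylor, Hendrickx, Glineur \cite{THG}.

Section 2 recalls the model and defines the two moduli that enter our condition. Section 3 proves convergence and the rate, and Section 4 proves their optimality. Section 5 treats first-order MFGs. The Appendix contains the extension lemma used in the counterexamples.

\section{Anonymous Games}

\subsection{Model}

We use the framework of \cite{H}. A game $G=(I,\lambda,V,(A_i)_{i\in I},J)$ consists of a nonatomic probability space $(I,\lambda)$ of players, a metric space $(V,\d_V)$, compact action sets $A_i$ contained in a fixed bounded subset of $V$, and a cost $J$. A profile is a measurable map $\Psi:I\to V$ with $\Psi(i)\in A_i$ for almost every $i$. Let $\mes_G(V)$ be the set of distributions $\Psi\sharp\lambda$ of profiles. Let $\M$ be its convex hull, and $\Mb$ the closure of $\M$ for the distance
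$$\d_1(\mu,\mu')=\sup_{f\ 1\text{-Lipschitz}}\int_V f\,\d(\mu-\mu'),$$
which is a norm of $\mu-\mu'$. We denote by $\Delta$ the diameter of $\Mb$.

The cost $J(a,\eta)$ is defined for $\eta\in\Mb$, and is integrable in $a$ against every element of $\M$. For a linear combination $\mu$ of elements of $\M$ we write
$$J(\mu,\eta)=\int_VJ(a,\eta)\,\d\mu(a).$$

\begin{definition}
The cost is monotone if $J(\eta-\eta',\eta)\geq J(\eta-\eta',\eta')$ for all $\eta,\eta'\in\M$. The game satisfies the unique minimiser condition if, for each $\eta\in\Mb$, the function $J(\cdot,\eta)$ has exactly one minimiser $BR(i,\eta)$ in $A_i$ for almost every $i$, and $BR(\cdot,\eta)$ is measurable.
\end{definition}

Under the latter condition we define the best response distribution and the regret by
$$\Theta(\eta)=BR(\cdot,\eta)\sharp\lambda,\qquad R(\mu,\eta)=J(\mu-\Theta(\eta),\eta)\geq0\qquad(\mu\in\M,\ \eta\in\Mb).$$
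The Nash equilibrium distributions are the fixed points of $\Theta$. The \emph{exploitability} of $\eta\in\M$ is $R(\eta,\eta)$.

\subsection{Regularity and Growth of the Cost}

For $r,s,\eps\geq0$ set
\begin{align*}
\Omega(r,s)&=\sup\big\{|J(\mu-\mu',\eta)-J(\mu-\mu',\eta')|\ :\ \d_1(\eta,\eta')\leq r,\ \d_1(\mu,\mu')\leq s\big\},\\
\rho(\eps)&=\sup\big\{\d_1(\mu,\Theta(\eta))\ :\ R(\mu,\eta)\leq\eps\big\},
\end{align*}
where $\mu,\mu'$ range over $\M$ and $\eta,\eta'$ over $\Mb$. Both moduli are nondecreasing, and $\rho\leq\Delta$. Dividing a segment into equal parts gives $\Omega(kr,s)\leq k\,\Omega(r,s)$ for integers $k\geq1$. We work under the following conditions (\textbf{A}):
\begin{enumerate}[(i)]
\item $\Mb$ is compact, and $J(\cdot,\eta)$ is lower semicontinuous for each $\eta\in\Mb$,
\item $J$ is monotone and $G$ satisfies the unique minimiser condition,
\item $\Omega(r,\Delta)\to0$ as $r\to0$.
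\end{enumerate}
Conditions (i) and (ii) hold in the setting of \cite[Theorem 3.1]{H}. Condition (iii) is only a uniform continuity requirement. It implies that $\Omega$ is finite.

\begin{lemma}\label{rho}
Under {\rm(\textbf{A})} we have $\rho(\eps)\to0$ as $\eps\to0$, and $\Theta$ is continuous.
\end{lemma}

\begin{proof}
Define $\rho_0$ like $\rho$, with $\mu$ restricted to $\mes_G(V)$. Markov's inequality for the weights of a convex combination gives $\rho(\eps)\leq\rho_0(\sqrt\eps)+\Delta\sqrt\eps$, so it suffices to treat $\rho_0$.

Let $\mu_k=\Psi_k\sharp\lambda$ and $R(\mu_k,\eta_k)\to0$. Passing to a subsequence, we may assume that $\eta_k\to\eta$. Then
$$R(\mu_k,\eta)\leq R(\mu_k,\eta_k)+\Omega(\d_1(\eta_k,\eta),\Delta)\to0.$$
Along a further subsequence, $J(\Psi_k(i),\eta)\to\min_{A_i}J(\cdot,\eta)$ for almost every $i$. Compactness, lower semicontinuity and uniqueness give $\Psi_k(i)\to BR(i,\eta)$, and so $\mu_k\to\Theta(\eta)$ by dominated convergence. The same argument applies to $\Theta(\eta_k)$ in place of $\mu_k$. Hence $\d_1(\mu_k,\Theta(\eta_k))\to0$ along a subsequence, which proves that $\rho_0(\eps)\to0$.

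Continuity of $\Theta$ follows from $R(\Theta(\eta'),\eta)\leq\Omega(\d_1(\eta,\eta'),\Delta)$.
\end{proof}

\begin{definition}
Let $q\geq2$ and $0<\beta\leq1$. A game satisfying {\rm(\textbf{A})} is of type $(q,\beta)$, with constant $C_G$, if
$$\rho(\eps)\leq C_G\,\eps^{1/q}\quad\text{and}\quad\Omega(r,s)\leq C_G\,r^\beta s\qquad\text{for all }\eps,r,s\geq0.$$
\end{definition}

\begin{remark}\label{pointwise}
The bound on $\Omega$ follows from the first line of \eqref{Lip}. By Jensen's inequality, the bound on $\rho$ need only be checked for $\mu\in\mes_G(V)$. It holds in particular if
$$J(a,\eta)-J(BR(i,\eta),\eta)\geq c\,\d_V(a,BR(i,\eta))^q\qquad\text{for all }a\in A_i.$$
\end{remark}

\section{Fictitious Play in Anonymous Games}

Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Starting from any $\bar\eta_1=\eta_1\in\mes_G(V)$, define
\begin{equation}\label{FP}
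\eta_{n+1}=\Theta(\bar\eta_n),\qquad\bar\eta_{n+1}=(1-\alpha_n)\bar\eta_n+\alpha_n\eta_{n+1},\qquad\phi_n=R(\bar\eta_n,\bar\eta_n).
\end{equation}
\emph{Classical} fictitious play is the case $\alpha_n=1/(n+1)$.

\begin{theorem}\label{Main}
Let $G$ satisfy {\rm(\textbf{A})}.
\begin{enumerate}[(a)]
\item Suppose that
\begin{equation}\label{Cond}
\Omega\big(\eps\rho(\eps),\rho(\eps)\big)=o(\eps)\qquad\text{as }\eps\to0.
\end{equation}
Then $G$ has a unique equilibrium distribution $\tilde\eta$, and
$$\phi_n\to0,\qquad\eta_n,\bar\eta_n\xrightarrow{\d_1}\tilde\eta,\qquad\d_1(\bar\eta_n,\tilde\eta)\leq\rho(\phi_n).$$
Condition \eqref{Cond} holds for every game of type $(q,\beta)$ with $\beta>\beta_q$.
\item Suppose that $G$ is of type $(q,\beta)$ with $\beta_q<\beta<\frac{2(q-1)}{q+2}$, that is, $0<\kappa<1$ in \eqref{kappa}. Then classical fictitious play satisfies
$$\phi_n\leq Cn^{-\kappa},$$
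where $C$ depends only on $q,\beta$ and upper bounds for $C_G,\Delta,\phi_1$. If $\beta\geq\frac{2(q-1)}{q+2}$, then $\phi_n=O(n^{-\kappa'})$ for every $\kappa'<1$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Assume {\rm(\textbf{A})(i,ii)} and $|J(a,\eta)-J(a,\eta')|\leq C\,\d_1(\eta,\eta')$. Then fictitious play converges to the unique equilibrium distribution.
\end{corollary}

\begin{proof}
We have $\Omega(r,s)\leq2Cr$. This gives (\textbf{A})(iii), and then \eqref{Cond} by Lemma \ref{rho}.
\end{proof}

To prove the theorem we interpolate the beliefs in continuous time, as is usual in stochastic approximation \cite{BHS}, but we never pass to a limiting dynamics. Put $t_1=0$ and $t_{n+1}=t_n-\log(1-\alpha_n)$. For $t\in[t_n,t_{n+1}]$ let
$$x(t)=e^{-(t-t_n)}\bar\eta_n+(1-e^{-(t-t_n)})\eta_{n+1},\qquad b(t)=\Theta(x(t)),\qquad\phi(t)=R(x(t),x(t)).$$
Thus $x(t_n)=\bar\eta_n$ and $b(t_n)=\eta_{n+1}$. For $u<v$ we have
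\begin{equation}\label{average}
x(v)=e^{-(v-u)}x(u)+(1-e^{-(v-u)})\,c(u,v),
\end{equation}
where $c(u,v)$ is a convex combination of those $b(t_n)$ for which $t_n<v$ and $t_{n+1}>u$.

We measure the oscillation of the best responses by
$$S(u,v)=R(b(u),x(v))+R(b(v),x(u))=J\big(b(u)-b(v),x(v)\big)-J\big(b(u)-b(v),x(u)\big),$$
which lies in $[0,\Omega(\Delta,\Delta)]$. For $t\geq3h$, let $D_h(t)$ be the supremum of $S(u,v)$ over $u,v\in[t-3h,t+h]$, and let $B_h(t)$ be the convex hull of $b([t-3h,t+h])$. By the definition of $\rho$,
\begin{equation}\label{window}
\operatorname{diam}B_h(t)\leq\rho(D_h(t)),\qquad0\leq R(\mu,x(t))\leq D_h(t)\quad\text{for }\mu\in B_h(t).
\end{equation}
When $1/h$ is a positive integer and $\tau\geq3$, set
$$E(h,\tau)=\sup_{t\geq\tau}\sum_{i=0}^{1/h-1}D_h(t+ih).$$
Such a pair $(h,\tau)$ is called \emph{admissible} if $t_{n+1}-t_n\leq h$ whenever $t_{n+1}>\tau-3$. Finally let $\Phi(\tau)=\sup_{t\geq\tau}\phi(t)$.

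The first lemma bounds the exploitability by the oscillation. The second, which is the heart of the proof, bounds the oscillation at a finer scale by a small multiple of both.

\begin{lemma}\label{gap}
We have $\Phi(0)\leq\phi_1+\Omega(\Delta,\Delta)$. If $(h,\tau)$ is admissible and $\tau'\geq\tau$, then
$$\Phi(\tau')\leq e^{1+\tau-\tau'}\Phi(\tau)+2E(h,\tau).$$
\end{lemma}

\begin{proof}
Let $u<v$ and $c=c(u,v)$. By \eqref{average}, $x(v)-c=e^{-(v-u)}(x(u)-c)$, and $x(u)-c$ is a positive multiple of $x(u)-x(v)$. So monotonicity gives $J(x(u)-c,x(v))\leq J(x(u)-c,x(u))\leq\phi(u)$. Hence
$$\phi(v)=J(x(v)-c,x(v))+R(c,x(v))\leq e^{-(v-u)}\phi(u)+R(c,x(v)).$$
Taking $u=0$ proves the first claim. For $v\geq\tau$ and $u=v-h$ we have $c\in B_h(v)$, so $\phi(v)\leq e^{-h}\phi(v-h)+D_h(v)$. Iterate this from $t\geq\tau'$ until the time falls in $[\tau,\tau+h)$, and group the terms $e^{-ih}D_h(t-ih)$ in blocks of $1/h$. Their sum is at most $E(h,\tau)\sum_{k\geq0}e^{-k}\leq2E(h,\tau)$.
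\end{proof}

\begin{lemma}\label{decay}
There is a numerical constant $C_0$ with the following property. If $(H,\tau)$ is admissible, $K\geq12$ is an integer and $\tau'\geq\tau+2$, then
$$E(H/K,\tau')\leq\frac{C_0}{K}\big(E(H,\tau)+\Phi(\tau'-2)\big)+C_0\,e_K(H),$$
where
$$e_K(H)=\sup_{s\geq0}\Big\{\frac KH\,\Omega\big(2H\rho(Hs),\rho(Hs)\big)+\Omega\big(2H\rho(Hs),\Delta\big)-\frac sK\Big\}\geq0.$$
\end{lemma}

\begin{proof}
Write $h=H/K$ and $E=E(H,\tau)$. Fix $t\geq\tau'$ and, for $0\leq i<1/h$, points $u_i<v_i$ in $[t+(i-3)h,t+(i+1)h]$. We must bound $\sum_iS(u_i,v_i)$.

\medskip\noindent\emph{Step 1: a coarse grid.} The interval $[t+(i-4)h,t+(i+2)h]$ has length at most $H/2$. It therefore lies in a cell of one of the grids $H\Z$ and $H/2+H\Z$. Sort the indices $i$ by this grid and by their residue modulo $5$. It suffices to treat one of the ten resulting families. Let $(T_j)$ be its grid. The intervals $[u_i,v_i]$ of the family are at distance at least $h$ from each other and from the grid.

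For $T_j\geq\tau$ set
$$D_j=D_H(T_j),\qquad\eps_j=\Omega\big(2H\rho(D_j),\rho(D_j)\big),\qquad\eps_j'=\Omega\big(2H\rho(D_j),\Delta\big).$$
By the definition of $E$ we can choose $T_{j_0}\in[t-2,t-1)$ and $T_{j_1}\in[t+2,t+3)$ so that
\begin{equation}\label{ends}
D_{j_0},D_{j_1}\leq HE,\qquad\sum_{j=j_0}^{j_1}D_j\leq5E.
\end{equation}
All the intervals $[u_i,v_i]$ lie in $[T_{j_0},T_{j_1}]$.

\medskip\noindent\emph{Step 2: modified beliefs.} For $j_0\leq j\leq j_1$ let
$$c_j=c(T_{j-1},T_j),\qquad w_j=x(T_j)-c_j=e^{-H}\big(x(T_{j-1})-c_j\big).$$
For $u\in[T_j,T_{j+1}]$ define
\begin{align*}
y_j(u)&=e^{-(u-T_{j-1})}x(T_{j-1})+\big(e^{-H}-e^{-(u-T_{j-1})}\big)c_j+(1-e^{-H})\,b(u)\\
&=e^{-(u-T_j)}w_j+e^{-H}c_j+(1-e^{-H})\,b(u).
\end{align*}
The first line shows that $y_j(u)\in\M$, and also that $y_{j-1}(T_j)=y_j(T_j)$ for $j>j_0$. By admissibility, $c_j$, $c(T_{j-1},u)$ and $b(u)$ belong to $B_H(T_j)$. Comparing the first line with \eqref{average} and using \eqref{window}, we get
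\begin{equation}\label{close}
\d_1(y_j(u),x(u))\leq2H\rho(D_j).
\end{equation}

Put $\psi_j(u)=J(w_j,y_j(u))$. For $u<v$ in $[T_j,T_{j+1}]$, the second line gives
$$y_j(u)-y_j(v)=\ell\,w_j+(1-e^{-H})\big(b(u)-b(v)\big),\qquad\ell=e^{-(u-T_j)}-e^{-(v-T_j)}.$$
We apply monotonicity to $y_j(u)$ and $y_j(v)$. In the terms containing $b(u)-b(v)$ we replace $y_j$ by $x$, which costs at most $2\eps_j$ by \eqref{window} and \eqref{close}. Since $H\leq1$, we obtain
\begin{equation}\label{key}
\psi_j(u)-\psi_j(v)\geq\frac{1-e^{-H}}{\ell}\big(S(u,v)-2\eps_j\big),\qquad\frac{H}{2(v-u)}\leq\frac{1-e^{-H}}{\ell}\leq\frac{2H}{v-u}.
\end{equation}

\medskip\noindent\emph{Step 3: summation in one cell.} Consider the intervals $[u_i,v_i]$ of the family which lie in $[T_j,T_{j+1}]$. There are at most $K$ of them. Keep those with $S(u_i,v_i)>2\eps_j$. Each has length at most $4h$, so on it the lower bound in \eqref{key} is at least $\frac K8(S(u_i,v_i)-2\eps_j)$. The rest of the cell consists of at most $K$ intervals of length at least $h$, and on each of these the lower bound is at least $-4K\eps_j$. Adding up, and then restoring the discarded intervals, we find
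\begin{equation}\label{cell}
\sum_{[u_i,v_i]\subset[T_j,T_{j+1}]}S(u_i,v_i)\leq\frac8K\big(\psi_j(T_j)-\psi_j(T_{j+1})\big)+34K\eps_j.
\end{equation}

\medskip\noindent\emph{Step 4: summation over the cells.} With the weights $\omega_j=e^{T_j-t}\in[e^{-2},e^3]$ we have
\begin{multline*}
\sum_{j=j_0}^{j_1-1}\omega_j\big(\psi_j(T_j)-\psi_j(T_{j+1})\big)\\
=\omega_{j_0}\psi_{j_0}(T_{j_0})-\omega_{j_1}\psi_{j_1}(T_{j_1})+\sum_{j=j_0+1}^{j_1}\omega_{j-1}\big(e^H\psi_j(T_j)-\psi_{j-1}(T_j)\big).
\end{multline*}
Now $e^Hw_j-w_{j-1}=c_{j-1}-c_j$, and $c_{j-1},c_j\in B_H(T_j)$. So \eqref{window} and \eqref{close} give
$$e^H\psi_j(T_j)-\psi_{j-1}(T_j)=J\big(c_{j-1}-c_j,y_j(T_j)\big)\leq D_j+\eps_j.$$
For the two end terms, the identity $J(w_j,x(T_j))=\phi(T_j)-R(c_j,x(T_j))$ gives
$$-D_j-\eps_j'\leq\psi_j(T_j)\leq\phi(T_j)+\eps_j'.$$
Multiply \eqref{cell} by $\omega_j$, sum over $j_0\leq j<j_1$, and use \eqref{ends}. The sum of $S(u_i,v_i)$ over the family is then at most
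$$\frac CK\big(\Phi(\tau'-2)+E+\eps'_{j_0}+\eps'_{j_1}\big)+CK\sum_{j=j_0}^{j_1}\eps_j,$$
with $C$ numerical. Taking $s=E$ in the definition of $e_K(H)$ gives $\eps'_{j_0},\eps'_{j_1}\leq E/K+e_K(H)$. Taking $s=D_j/H$ gives $K\eps_j\leq D_j/K+He_K(H)$. There are at most $5/H$ indices $j$, so the lemma follows from \eqref{ends}.
\end{proof}

\begin{lemma}\label{error}
Fix $K$. Under \eqref{Cond} we have $e_K(H)\to0$ as $H\to0$. If $G$ is of type $(q,\beta)$ with $0<\kappa<1$, then $e_K(H)\leq CH^\kappa$ for $H\leq1$, where $C$ depends only on $K,q,\beta,C_G$.
\end{lemma}

\begin{proof}
The second term in $e_K(H)$ is at most $\Omega(2H\Delta,\Delta)$, which tends to $0$. With $\eps=Hs$, the two other terms add up to
$$\frac1H\Big(K\,\Omega\big(2H\rho(\eps),\rho(\eps)\big)-\frac\eps K\Big).$$
For $\eps\leq H$ this is at most $2K\Omega(H\rho(H),\rho(H))/H$, which tends to $0$. By \eqref{Cond} there is $\eps_0>0$, independent of $H$, such that it is nonpositive for $H\leq\eps\leq\eps_0$. For $\eps\geq\eps_0$ it is nonpositive as soon as $K^2\Omega(2H\Delta,\Delta)\leq\eps_0$. This proves the first claim.

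For the second, let $\nu=(1+\beta)/q<1$ and $\kappa_1=(q+1)\beta/(q-\beta)$. The two positive terms in $e_K(H)$ are bounded by
$$C(H^\kappa)^{1-\nu}s^\nu\qquad\text{and}\qquad C(H^{\kappa_1})^{1-\beta/q}s^{\beta/q}.$$
Young's inequality gives $e_K(H)\leq C(H^\kappa+H^{\kappa_1})$. The fraction $\kappa_1$ is the mediant of the fraction $\kappa$ in \eqref{kappa} and of $(q-1)/1$. As $\kappa<1\leq q-1$, we have $\kappa_1\geq\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Fix an integer $K\geq12$. Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, we can choose $(\tau_k)_{k\geq0}$ such that $(K^{-k},\tau_k)$ is admissible and $\tau_{k+1}\geq\tau_k+\log K$. Set
$$Z_k=E(K^{-k},\tau_k)+\Phi(\tau_k)/K.$$
Lemma \ref{gap} gives $Z_0\leq\phi_1+2\Omega(\Delta,\Delta)$ and
\begin{equation}\label{PhiZ}
\Phi(\tau_{k+1})\leq\Phi(\tau_{k+1}-2)\leq e^3Z_k.
\end{equation}
Together with Lemma \ref{decay}, this yields a numerical constant $C_1$ such that
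\begin{equation}\label{rec}
Z_{k+1}\leq\frac{C_1}{K}Z_k+C_0\,e_K(K^{-k}).
\end{equation}

(a) Take $K\geq2C_1$. By \eqref{rec} and Lemma \ref{error} we have $Z_k\to0$, so $\phi_n\to0$ by \eqref{PhiZ}. Since $\d_1(\bar\eta_n,\Theta(\bar\eta_n))\leq\rho(\phi_n)\to0$, every accumulation point of $(\bar\eta_n)$ in the compact set $\Mb$ is a fixed point of $\Theta$. For any fixed point $\tilde\eta$, monotonicity gives
$$R(\bar\eta_n,\tilde\eta)=J(\bar\eta_n-\tilde\eta,\tilde\eta)\leq J(\bar\eta_n-\tilde\eta,\bar\eta_n)\leq\phi_n.$$
Hence $\d_1(\bar\eta_n,\tilde\eta)\leq\rho(\phi_n)\to0$. In particular $\tilde\eta$ is unique, and $\eta_{n+1}=\Theta(\bar\eta_n)\to\tilde\eta$. For a game of type $(q,\beta)$, the left side of \eqref{Cond} is $O(\eps^{\beta+(1+\beta)/q})$. This exponent exceeds $1$ exactly when $\beta>\beta_q$.

(b) Here $t_n=\log n$, and we may take $\tau_k=3+k\log K$. Choose $K$ with $C_1/K\leq K^{-\kappa}/2$. Then \eqref{rec} and Lemma \ref{error} give $Z_k\leq CK^{-k\kappa}$ by induction, and \eqref{PhiZ} gives $\phi_n\leq Cn^{-\kappa}$. For the last assertion, note that $G$ is also of type $(q,\beta')$ for every $\beta'<\beta$, and that the corresponding exponent tends to $1$ as $\beta'$ increases to $2(q-1)/(q+2)$.
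\end{proof}

\begin{remark}
For a game of type $(q,\beta)$, a direct comparison of consecutive rounds gives only $S(t_n,t_{n+1})=O(n^{-\beta q/(q-1)})$. For Lipschitz costs and $q>4$ this leads to the rate $n^{-1/(q-1)}$, whereas Theorem \ref{Main} gives $n^{-2/(q-2)}$.
\end{remark}

\section{Optimality of the Exponents}

In our counterexamples the best response travels along a rough closed curve, with a phase proportional to $\log n$. We first show that such a sequence of play is compatible with monotonicity.

\subsection{Preliminaries}

The following lemma is proved in the Appendix.

\begin{lemma}\label{ext}
Let $\Hi$ be a real Hilbert space, $Q\subset\Hi$ a compact convex set, $0<\beta\leq1$ and $c>0$. Suppose that a map $F$ from a nonempty subset of $\Hi$ to $Q$ satisfies
\begin{equation}\label{coco}
\langle F(z)-F(z'),z-z'\rangle\geq c\,\|F(z)-F(z')\|^{1+1/\beta}.
\end{equation}
Then $F$ extends to a map $\Hi\to Q$ satisfying \eqref{coco}. In particular, the extension is monotone and $\beta$-H\"older.
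\end{lemma}

Write $|v|_\T=\operatorname{dist}(v,2\pi\Z)$. We call \emph{kernel} a function
$$r(v)=b\sin v-\sum_{k\geq1}a_k\cos kv,\qquad b>0,\quad a_k\geq0,\quad\sum_kk^{3/4}a_k<\infty.$$
Given a kernel, fix $\omega\geq1$ so large that
$$c_*:=\frac{b\,\omega}{1+\omega^2}-\frac1{\omega^2}\sum_ka_k>0.$$
Set $s_0=0$, and for $n\geq1$ set $s_n=\omega\log n$ and $\nu_n=\frac1n\sum_{k=0}^{n-1}\delta_{s_k}$. Let $\nu_n^*$ be the image of the uniform law on $(0,n)$ under $z\mapsto\omega\log z$. Comparing a sum with an integral gives, for every $2\pi$-periodic function $f$,
\begin{equation}\label{BV}
\Big|\int f\,\d(\nu_n-\nu_n^*)\Big|\leq C\big(\|f\|_\infty+\operatorname{Var}_{[0,2\pi]}f\big)\frac{\log(2n)}n.
\end{equation}
We say that the kernel has \emph{order} $\sigma\in(0,1]$ if, for all $t,t'$ and $n$,
\begin{equation}\label{order}
\Big|\int\big(r(t-u)-r(t'-u)\big)\,\d(\nu_n-\nu_n^*)(u)\Big|\leq C\,|t-t'|_\T^\sigma\,\frac{\log(2n)}n.
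\end{equation}
For integers $1\leq n<m$ define
\begin{align*}
\Gamma(n,m)&=\int\big(r(s_m-u)-r(s_n-u)\big)\,\d(\nu_m-\nu_n)(u),\\
\Sigma_\beta(n,m)&=(n^{-\beta}-m^{-\beta})(n^{-1}-m^{-1}).
\end{align*}
Let $q\geq2$ and $0<\beta\leq1$, with $\beta<q-1$. We treat two regimes at once, using a small parameter $\theta_0\in(0,1]$:
\begin{equation}\label{regimes}
\begin{array}{llll}
\text{if }\beta\leq\beta_q:&N=\infty,&\kappa_+=0,&\theta=\theta_0;\\
\text{if }\beta>\beta_q:&N\text{ is any positive integer},&\kappa_+=\kappa,&\theta=\theta_0N^{-\kappa}.
\end{array}
\end{equation}

\begin{lemma}\label{orbit}
Let $r$ be a kernel of order $\sigma$, with $\beta-\kappa_+<\sigma/(2-\sigma)$, and let $a>0$. For every sufficiently small $\theta_0$ there is $c>0$ such that, for all $1\leq n<m\leq N$,
$$\theta\,\Gamma(n,m)+a\,\Sigma_\beta(n,m)\geq c\Big(\big(\theta|s_m-s_n|_\T\big)^{1-1/q}+n^{-\beta}-m^{-\beta}\Big)^{1+1/\beta}.$$
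Neither $c$ nor the bound on $\theta_0$ depends on $N$.
\end{lemma}

\begin{proof}
Choose $\beta_0>0$ with $\beta-\kappa_+\leq\beta_0\leq\beta$ and $\beta_0<\sigma/(2-\sigma)$. Put $h=s_m-s_n$ and $\ell=|h|_\T+1/m$. We first prove that
\begin{equation}\label{pairs}
\Gamma(n,m)+C\,\Sigma_{\beta_0}(n,m)\geq c\,\ell^2\qquad\text{for all }n<m.
\end{equation}
We have $\int r(t-u)\,\d\nu_n^*(u)=w(t-s_n)$, where $w$ is the $\mathcal C^1$ function
$$w(v)=\int_0^\infty e^{-u}r(v+\omega u)\,\d u=b\,\frac{\sin v+\omega\cos v}{1+\omega^2}-\sum_ka_k\frac{\cos kv-k\omega\sin kv}{1+k^2\omega^2}.$$
This formula and the inequality $1-\cos kv\leq k^2(1-\cos v)$ give
\begin{equation}\label{w}
b-w'(0)\geq\omega c_*,\qquad2w(0)-w(v)-w(-v)\geq2c_*(1-\cos v).
\end{equation}

Suppose first that $h$ is small. Note that $h\geq1/m$ and $h\geq1/(2n)$. Let $f(u)=r(s_m-u)-r(s_n-u)$, and let $\nu'$ be the uniform law on $s_n,\dots,s_{m-1}$. Then
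$$\Gamma(n,m)=(1-e^{-h/\omega})\int f\,\d(\nu'-\nu_n).$$
By \eqref{order},
$$\int f\,\d\nu_n=w(h)-w(0)+O\big(h^{1+\sigma}\log(1/h)\big)=w'(0)h+o(h).$$
Write $r(v)=r(0)+b\sin v+W(v)$, where $W(v)=\sum a_k(1-\cos kv)$ is even, nonnegative and $\frac34$-H\"older. The sine contributes $bh+O(h^3)$ to $\int f\,\d\nu'$. The function $W$ contributes
$$\frac1{m-n}\Big(W(h)+\sum_{i=1}^{m-n-1}\big(W(s_m-s_{m-i})-W(s_{n+i}-s_n)\big)\Big)\geq-Ch^{3/2},$$
because $s_m-s_{m-i}$ and $s_{n+i}-s_n$ both lie in $[\omega i/m,\omega i/n]$, an interval of length $O(h^2)$. By \eqref{w} there is therefore $h_0\in(0,1)$ such that $\Gamma(n,m)\geq ch^2\geq c\ell^2/4$ whenever $h\leq h_0$.

Suppose now that $h>h_0$. Then $m/n>e^{h_0/\omega}$, so $\Sigma_{\beta_0}(n,m)\geq cn^{-1-\beta_0}\geq cm^{-2}$. By \eqref{order}, \eqref{w} and Young's inequality,
$$\Gamma(n,m)\geq2c_*(1-\cos h)-C|h|_\T^\sigma\frac{\log(2n)}n\geq c|h|_\T^2-C\Big(\frac{\log(2n)}n\Big)^{2/(2-\sigma)}.$$
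The last term is $O(n^{-1-\beta_0})$ by the choice of $\beta_0$. This completes the proof of \eqref{pairs}.

Next, $\theta\Sigma_{\beta_0}\leq\theta_0\Sigma_\beta$ for $n<m\leq N$. Indeed, $\beta_0=\beta$ in the first regime, while in the second $n^{-\beta_0}-m^{-\beta_0}\leq N^{\beta-\beta_0}(n^{-\beta}-m^{-\beta})$ by comparison of derivatives. So for small $\theta_0$,
$$\theta\,\Gamma+a\,\Sigma_\beta\geq c\,\theta\ell^2+\tfrac a2\Sigma_\beta.$$
Since $n^{-\beta}-m^{-\beta}\leq(n^{-1}-m^{-1})^\beta$, we have $\Sigma_\beta\geq(n^{-\beta}-m^{-\beta})^{1+1/\beta}$. It remains to check that $(\theta\ell)^p\leq C\theta\ell^2$ for $p=(1-1/q)(1+1/\beta)$. In the first regime $p\geq2$, and this is clear. In the second regime $1<p<2$ and $\kappa=(2-p)/(p-1)$, so $\ell\geq1/N$ gives $\theta^{p-1}\ell^{p-2}\leq1$.
\end{proof}

\subsection{Cycles and Slow Convergence}

\begin{theorem}\label{Sharp}
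Let $q\geq2$ and $0<\beta\leq1$, and consider classical fictitious play.
\begin{enumerate}[(a)]
\item If $\beta\leq\beta_q$, there are a game of type $(q,\beta)$ and an initial profile such that $\liminf\phi_n>0$ and neither $(\eta_n)$ nor $(\bar\eta_n)$ converges.
\item If $\beta_q<\beta<\frac{2(q-1)}{q+2}$, then for every large $N$ there are a game of type $(q,\beta)$ and an initial profile such that $\phi_N\geq cN^{-\kappa}$. The constant $c>0$ and the bounds on $C_G,\Delta,\phi_1$ do not depend on $N$.
\end{enumerate}
In these games all the players have the same compact convex action set, and $J$ is continuous and satisfies both lines of \eqref{Lip}.
\end{theorem}

\begin{proof}
Take $r(v)=\frac12\sin v-\sum_kk^{-2}\cos kv$. For $|v|\leq\pi$,
\begin{equation}\label{kink}
r(v)-r(0)=\tfrac12\sin v+\tfrac\pi2|v|-\tfrac14v^2\geq\tfrac14|v|.
\end{equation}
Since $r'$ has bounded variation on a period, \eqref{BV} shows that $r$ has order $1$. Also $\beta-\kappa_+<1$, so Lemma \ref{orbit} applies with $a=1$. Fix $\theta_0$ accordingly, and take $N,\theta$ as in \eqref{regimes}. No constant below depends on $N$.

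\medskip\noindent\emph{The interaction.} Let $\Hi=\ell^2(\mathbb C)\times\R$, viewed as a real Hilbert space, and let $\mathbf e=(0,1)$. With $r_1=-1-\mathrm i/2$ and $r_k=-k^{-2}$ for $k\geq2$, define
$$X(t)=\theta^{1/q}\Big(\big(k^{-\frac12-\frac1q}e^{\mathrm ikt}\big)_{k\geq1},0\Big),\qquad P(t)=\theta^{1-1/q}\Big(\big(k^{\frac12+\frac1q}r_ke^{\mathrm ikt}\big)_{k\geq1},0\Big).$$
Then $\langle P(t),X(u)\rangle=\theta r(t-u)$. Splitting the sums at $k=1/|t-u|_\T$ gives
\begin{equation}\label{XP}
\|X(t)-X(u)\|\leq C(\theta|t-u|_\T)^{1/q},\qquad\|P(t)-P(u)\|\leq C(\theta|t-u|_\T)^{1-1/q}.
\end{equation}
Let $V$ and $Q$ be the closed convex hulls of $X(\R)+[0,1]\mathbf e$ and $P(\R)+[0,1]\mathbf e$. Both are compact. For $n\leq N$ put
$$z_n=\int X\,\d\nu_n+\frac{\mathbf e}n,\qquad p_n=P(s_n)+n^{-\beta}\mathbf e.$$
Then $\langle p_m-p_n,z_m-z_n\rangle=\theta\Gamma(n,m)+\Sigma_\beta(n,m)$. By Lemma \ref{orbit} and \eqref{XP}, the map $z_n\mapsto p_n$ satisfies \eqref{coco}. Let $F:\Hi\to Q$ be its extension given by Lemma \ref{ext}.

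\medskip\noindent\emph{The game.} By \eqref{kink} and \eqref{XP}, for a small $c_1>0$ the continuous function
$$U(a)=\sup_t\big\{c_1\|a-X(t)\|^q-\langle P(t),a-X(t)\rangle\big\}$$
vanishes on $X(\R)$. Let $I=[0,1]$ with the Lebesgue measure, $A_i=V$, and
$$J(a,\eta)=U(a)+\langle F(z(\eta)),a\rangle,\qquad z(\eta)=\int_Va\,\d\eta(a).$$
Since $\|z(\eta)-z(\eta')\|\leq\d_1(\eta,\eta')$, it follows from \eqref{coco} that $J$ is continuous, monotone, and satisfies \eqref{Lip}.

For $q\geq2$ the parallelogram law implies $\|\frac{a+a'}2\|^q+\|\frac{a-a'}2\|^q\leq\frac12(\|a\|^q+\|a'\|^q)$. Applying this inside the supremum defining $U$, we get
$$J\Big(\frac{a+a'}2,\eta\Big)\leq\frac{J(a,\eta)+J(a',\eta)}2-c_12^{-q}\|a-a'\|^q.$$
Hence a minimiser $a'$ of $J(\cdot,\eta)$ on $V$ satisfies $J(a,\eta)-J(a',\eta)\geq2^{1-q}c_1\|a-a'\|^q$ for all $a\in V$. So it is unique, and the game is of type $(q,\beta)$ by Remark \ref{pointwise}. Both $V$ and $J$ are bounded independently of $N$.

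\medskip\noindent\emph{The play.} Let everybody choose $X(0)+\mathbf e$ in the first round, so that $z(\bar\eta_1)=z_1$. Suppose that $z(\bar\eta_n)=z_n$ with $n\leq N$. For $a\in V$,
$$J(a,\bar\eta_n)-J(X(s_n),\bar\eta_n)=U(a)+\langle P(s_n),a-X(s_n)\rangle+n^{-\beta}\langle\mathbf e,a\rangle\geq c_1\|a-X(s_n)\|^q.$$
Thus $\eta_{n+1}=\delta_{X(s_n)}$, and $z(\bar\eta_{n+1})=z_{n+1}$ if $n<N$. By induction this describes the play for all $n\leq N$. As $U\geq0$ at all the actions played,
$$\phi_n\geq\theta\int\big(r(s_n-u)-r(0)\big)\,\d\nu_n(u).$$
By \eqref{BV} and \eqref{kink}, the integral tends to $\int_0^\infty e^{-u}(r(\omega u)-r(0))\,\d u>0$. This proves (b) and the first claim in (a).

In case (a), the sequence $X(s_n)$ accumulates at every point of the curve $X(\R)$, so $(\eta_n)$ does not converge. Neither does $(\bar\eta_n)$, because $\Theta$ is continuous.
\end{proof}

\begin{remark}
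In the remaining range $\beta\geq2(q-1)/(q+2)$, no exponent larger than $1$ is possible. Indeed, $\phi_n=\phi_1/n$ when the cost does not depend on $\eta$.
\end{remark}

\section{Application to First Order Mean Field Games}

\subsection{Model}

The players are the points $x$ of the support of $m_0\in\mes(\R^d)$, and $\lambda=m_0$. The action set of $x$ is
$$A_x=\{\gamma\in H^1([0,T],\R^d)\ :\ \gamma_0=x,\ \|\dot\gamma\|_{L^2}\leq M\},$$
and $V$ is the union of these sets, with the uniform distance. With $e_t(\gamma)=\gamma_t$, the cost is
$$J(\gamma,\eta)=\int_0^T\big(L(\gamma_t,\dot\gamma_t)+f(\gamma_t,e_t\sharp\eta)\big)\,\d t+g(\gamma_T,e_T\sharp\eta).$$
For $0<\beta\leq1$ we consider the following conditions $(*_\beta)$:
\begin{enumerate}[i.]
\item $m_0$ has compact support and a bounded density,
\item $L$ is $\mathcal C^2$, with $|D^2L|\leq C$, $L_{vv}\geq C^{-1}\mathrm{Id}$ and $C^{-1}|v|^2-C\leq L(x,v)\leq C(1+|v|^2)$,
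\item $f$ is bounded and continuous on $\R^d\times\mes_1(\R^d)$, and $f_x$ is bounded and Lipschitz in $x$, uniformly in $m$,
\item $\int(f(x,m)-f(x,m'))\,\d(m-m')(x)\geq0$ and $\|f_x(\cdot,m)-f_x(\cdot,m')\|_\infty\leq C\,\d_1(m,m')^\beta$,
\item $g$ satisfies the same conditions as $f$.
\end{enumerate}
Compared with \cite{H}, we ask more of $m_0$ and of the dependence on $(x,v)$, and less of the dependence on $m$.

By the direct method, $J(\cdot,\eta)$ has a minimiser among all $H^1$ paths starting from any given point. Comparison with a constant path bounds its velocity in $L^2$, and we take $M$ larger than this bound. The set $V$ is compact, $J(\cdot,\eta)$ is bounded and lower semicontinuous on $V$, and $J$ is monotone because $f$ and $g$ are \cite[Lemma 5.1]{H}. The function $J(\cdot,\eta)-J(\cdot,\eta')$ is Lipschitz on $V$ with constant $C\d_1(\eta,\eta')^\beta$, so $\Omega(r,s)\leq Cr^\beta s$.

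\begin{example}
Let $k_1\geq0$ be even and $k_2$ odd, both smooth with compact support. The coupling $f(\cdot,m)=k_1*(k_1*m)^\beta+k_2*m$ satisfies iii and iv. For $\beta<1$ it is in general neither potential nor Lipschitz in $m$.
\end{example}

\subsection{Fictitious Play in First Order MFG}

\begin{theorem}\label{MFG}
Assume $(*_\beta)$ with $\beta>1/3$. Then the procedure \eqref{FP} converges to the unique equilibrium. Classical fictitious play satisfies $\phi_n=O(n^{-\kappa'})$ for every $\kappa'<\frac{3\beta-1}{1-\beta}$ if $\beta\leq\frac12$, and for every $\kappa'<1$ if $\beta\geq\frac12$.
\end{theorem}

Uniform pointwise growth fails for the players who start near a shock of the value function. We control their number by the classical maximal function estimate for convex functions.

\begin{lemma}\label{growth}
Under $(*_\beta)$ the game is of type $(q,\beta)$ for every $q>2$.
\end{lemma}

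\begin{proof}
Fix $\eta\in\Mb$ and write $J=J(\cdot,\eta)$. No constant below depends on $\eta$. Let $\|\xi\|^2=|\xi_0|^2+\|\dot\xi\|_{L^2}^2$. For $\gamma,\xi\in H^1$ we have
\begin{equation}\label{taylor}
J(\gamma+\xi)\leq J(\gamma)+DJ(\gamma)\xi+C\|\xi\|^2.
\end{equation}
The value $u(x)=\min_{\gamma_0=x}J(\gamma)$ is bounded on $\R^d$. By \eqref{taylor} with constant $\xi$, the function $w(x)=C|x|^2-u(x)$ is convex. Its distributional Laplacian $\mu$ is a nonnegative measure, locally bounded uniformly in $\eta$. Set
$$\Lambda(x)=1+\sup_{0<r\leq2}r^{-d}\mu(B(x,r)).$$
The Hardy--Littlewood inequality and condition i give $m_0(\Lambda>s)\leq C/s$.

Fix $x$ in the support of $m_0$ with $\Lambda=\Lambda(x)<\infty$. Subtract from $w$ a supporting affine function at $x$, and call the result $\tilde w\geq0$. For $r\leq2$, the mean of $\tilde w$ on the sphere $\partial B(x,r)$ equals $c_d\int_0^rs^{1-d}\mu(B(x,s))\,\d s\leq C\Lambda r^2$. By convexity, $\tilde w(y)$ is at most the mean of $\tilde w$ on $B(y,|y-x|)$, hence at most $2^d$ times its mean on $B(x,2|y-x|)$. So there is $p\in\R^d$ such that
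\begin{equation}\label{below}
u(y)\geq u(x)+p\cdot(y-x)-C\Lambda|y-x|^2\qquad\text{for }|y-x|\leq1.
\end{equation}

Let $\gamma\in A_x$ and $\eps=J(\gamma)-u(x)\leq C$. For $\|\xi\|=1$ and $|s|\leq1$, the inequality $J(\gamma+s\xi)\geq u(x+s\xi_0)$, together with \eqref{taylor} and \eqref{below}, gives
$$0\leq\eps+s\big(DJ(\gamma)\xi-p\cdot\xi_0\big)+C\Lambda s^2.$$
Hence $|DJ(\gamma)\xi-p\cdot\xi_0|\leq C\sqrt{\Lambda\eps}\,\|\xi\|$ for all $\xi$. When $\xi_T=0$, an integration by parts gives $DJ(\gamma)\xi-p\cdot\xi_0=\int_0^T\zeta_\gamma\cdot\dot\xi\,\d t$, where
$$\zeta_\gamma(t)=L_v(\gamma_t,\dot\gamma_t)+p-\int_0^t\big(L_x(\gamma_s,\dot\gamma_s)+f_x(\gamma_s,e_s\sharp\eta)\big)\,\d s.$$
Therefore $\|\zeta_\gamma\|_{L^2}\leq C\sqrt{\Lambda\eps}$. In particular $\zeta_{\gamma^*}=0$ for any minimiser $\gamma^*\in A_x$. Subtracting, and using conditions ii and iii, we find
$$|\dot\gamma_t-\dot\gamma^*_t|\leq C|\zeta_\gamma(t)|+C\int_0^t|\dot\gamma_s-\dot\gamma^*_s|\,\d s.$$
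Gronwall's lemma and the boundedness of $V$ now give
$$\|\gamma-\gamma^*\|_\infty\leq C\min\big(1,\sqrt{\Lambda\eps}\big)\leq C(\Lambda\eps)^{1/q}.$$

It follows that the minimiser is unique on the set $\{\Lambda<\infty\}$, which has full measure. On this set it depends continuously on $x$, by compactness, lower semicontinuity of $J$ and continuity of $u$. Thus (\textbf{A}) holds. Finally, for a profile $\Psi$, H\"older's inequality gives
$$\d_1(\Psi\sharp m_0,\Theta(\eta))\leq C\,R(\Psi\sharp m_0,\eta)^{1/q}\Big(\int\Lambda^{1/(q-1)}\,\d m_0\Big)^{1-1/q}.$$
The last integral is bounded because $1/(q-1)<1$. We conclude by Remark \ref{pointwise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MFG}]
We may assume that $\beta\leq1/2$. Apply Lemma \ref{growth} and Theorem \ref{Main} with $q>2$ close to $2$. As $q\to2$ we have $\beta_q\to1/3$ and $\kappa\to(3\beta-1)/(1-\beta)$.
\end{proof}

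\subsection{Optimality in First Order MFG}

\begin{theorem}\label{MFGsharp}
Let $d=1$, $T=1$, $L(x,v)=v^2/2$ and $f=0$, and consider classical fictitious play.
\begin{enumerate}[(a)]
\item For every $\beta'\in(0,1/3)$ there are $m_0$ and $g$ satisfying $(*_{\beta'})$, and an initial profile, such that $\liminf\phi_n>0$ and neither $(\eta_n)$ nor $(\bar\eta_n)$ converges.
\item Let $1/3\leq\beta'<1/2$ and $\kappa'>\frac{3\beta'-1}{1-\beta'}$. For every large $N$ there are $m_0$ and $g$ satisfying $(*_{\beta'})$, with constants independent of $N$, and an initial profile such that $\phi_N\geq N^{-\kappa'}$.
\end{enumerate}
\end{theorem}

The construction uses seven groups of players for each dyadic frequency. Their contributions telescope across the scales, much as in Eyink's lacunary example \cite{Eyink} for the energy flux of an ideal fluid. We first check that the resulting kernel is suitable.

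\begin{lemma}\label{lacunary}
For every $b>0$, the kernel
\begin{equation}\label{lac}
r(v)=b\sin v-\frac12\sum_{j\geq0}2^{-j}\big(\cos2^jv+\cos2^{j+1}v\big)
\end{equation}
has order $\sigma$ for every $\sigma\in(0,1/2)$.
\end{lemma}

\begin{proof}
We use two estimates of van der Corput for the sum $\sum_{A<k\leq B}e^{2\pi\mathrm i\varphi(k)}$, where $\varphi$ is smooth and real \cite[Theorem 5.9 and Lemma 4.8]{Titchmarsh}:
\begin{itemize}
\item if $B\geq A+1$ and $0<\delta\leq|\varphi''|\leq4\delta$ on $[A,B]$, the sum is $O((B-A)\delta^{1/2}+\delta^{-1/2})$;
\item if $\varphi'$ is decreasing and $|\varphi'|\leq1/2$ on $[A,B]$, the sum is $\int_A^Be^{2\pi\mathrm i\varphi}+O(1)$.
\end{itemize}
Take $\varphi(z)=y\log z/(2\pi)$ with $y\geq1$. Apply the first estimate on dyadic intervals below $y$, and the second above $y$. Since $|\int_0^Bz^{\mathrm iy}\,\d z|\leq1$ for $B\leq y$, we get
$$\Big|\sum_{k=1}^nk^{\mathrm iy}-\int_0^nz^{\mathrm iy}\,\d z\Big|\leq Cy^{1/2}\log(2y)\qquad\text{for all }n.$$
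With $y=2^j\omega$, this bounds the left side of \eqref{order} by
$$\frac Cn\sum_{j\geq0}2^{-j}\big(2^j|t-t'|_\T\big)^\sigma\,2^{j/2}(j+1)\leq\frac{C_\sigma}n|t-t'|_\T^\sigma.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{MFGsharp}]
Let $q=2$. Choose $\beta>\beta'$ with $\beta<1/3$ in case (a), and with $\beta<1/2$ and $\kappa=\frac{3\beta-1}{1-\beta}<\kappa'$ in case (b). In both cases $\beta-\kappa_+<1/3$. So Lemma \ref{orbit} applies to the kernel \eqref{lac}, with $\sigma$ close to $1/2$. Take $N,\theta$ as in \eqref{regimes}. The constant $a$ below, and then $\theta_0$, are chosen small independently of $N$.

\medskip\noindent\emph{The population.} Consider the indices $i=(j,l)$ with $j\geq0$ and $0\leq l\leq6$. Let $L_i=(j+1)^{-2}$. Let the masses $\mu_i$ be proportional to $L_i$, with $\sum\mu_i=1/2$, and define $\delta_i>0$ by
$$\mu_i\delta_i^2=\theta\,2^{-j}/7.$$
Then $\delta_i/L_i\leq C\sqrt{\theta_0}$. Inside a bounded interval, choose disjoint open intervals $B_i$ of length $2L_i$. In the middle half of $B_i$ choose at least $L_i/(16\delta_i)$ disjoint \emph{cells} $(y_0-4\delta_i,y_0+4\delta_i)$. The measure $m_0$ spreads the mass $\mu_i$ uniformly over the central parts $[y_0-\delta_i,y_0+\delta_i]$ of these cells. It spreads the remaining mass $1/2$ uniformly over a unit interval $B_*$ at positive distance from $\bigcup B_i$. Its density is bounded independently of $\theta$.

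\medskip\noindent\emph{A family of terminal costs.} Fix a smooth function $k$ supported in $(-4,4)$, with $|k'|\leq1/4$ and $k(u)=2bu^2$ on $[-3,3]$ for some $b>0$. Let $Y(y)=y+\delta_ik((y-y_0)/\delta_i)$ on each cell, and $Y(y)=y$ elsewhere. This is an increasing bi-Lipschitz map which preserves each cell. Set
$$\bar g(y)=\int_0^y\big(Y^{-1}(s)-s\big)\,\d s.$$
The derivative of $\bar g$ is $\frac13$-Lipschitz and vanishes outside the cells.

Let $\psi_i$ be smooth and supported in $B_i$, with $\psi_i'=1$ on the middle half of $B_i$ and $|\psi_i^{(s)}|\leq CL_i^{1-s}$ for $s=0,1,2$. Let $\psi_*$ be a smooth bump supported away from $B_*$ and from $\bigcup B_i$, with $\psi_*(y_*)=2$ at some point $y_*$. In $\Hi=\ell^2\times\R$, with $\mathbf e=(0,1)$, define
$$z(m)=\Big(\Big(\mu_i^{-1/2}\!\int\psi_i\,\d m\Big)_i,\int\psi_*\,\d m\Big),\qquad Q=\big\{p:\ |p_i|\leq2\mu_i^{1/2}\delta_i,\ 0\leq p_*\leq a\big\}.$$
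The set $Q$ is compact and convex. For $p\in Q$ let
$$g_p=\sum_i\mu_i^{-1/2}p_i\psi_i+p_*\psi_*,\qquad\text{so that}\quad\int g_p\,\d m=\langle p,z(m)\rangle.$$
For small $a$ and $\theta_0$, the function $g_p'$ is $\frac14$-Lipschitz.

Facing the terminal cost $\bar g+g_p$, player $x$ moves at constant speed to the unique critical point of the uniformly convex function
\begin{equation}\label{static}
y\mapsto\tfrac12(y-x)^2+\bar g(y)+g_p(y).
\end{equation}
Let $\xi(u)=\cos u+\sin2u$ and $\xi_i(t)=\xi(2^jt+2\pi l/7)$. Put
$$P(t)=\Big(\big(-\mu_i^{1/2}\delta_i\,\xi_i(t)\big)_i,0\Big),\qquad X(t)=\Big(\big(\mu_i^{1/2}\delta_i\,(\xi_i+2b\xi_i^2)(t)\big)_i,0\Big).$$
Suppose that $p=P(t)+p_*\mathbf e$. Then the players of $B_*$ do not move. A player $x=y_0+\delta_iu$ of $B_i$, where $|u|\leq1$, ends at
\begin{equation}\label{endpoint}
Y\big(x+\delta_i\xi_i(t)\big)=x+\delta_i\xi_i(t)+2b\,\delta_i\big(u+\xi_i(t)\big)^2.
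\end{equation}
Indeed, this point lies in the cell of $x$, where $g_p'=-\delta_i\xi_i(t)$, so it is critical for \eqref{static}. Averaging over $u$ shows that the terminal distribution $m$ satisfies $z(m)=z_*+X(t)$, where $z_*\in\Hi$ does not depend on $t$ or $p_*$.

\medskip\noindent\emph{The coupling.} The function $u\mapsto\xi(u+v)(\xi+2b\xi^2)(u)$ is a trigonometric polynomial of degree at most $6$. Its average over seven equally spaced points is therefore its mean, which equals
$$\tfrac12(\cos v+\cos2v)-b\big(\sin v-\tfrac12\sin2v\big).$$
Replace $v$ by $2^jv$, multiply by $-\theta2^{-j}$ and sum over $j$. The sines telescope, and we obtain $\langle P(t),X(u)\rangle=\theta r(t-u)$ with $r$ given by \eqref{lac}. Moreover
$$\|P(t)-P(u)\|^2\leq C\theta\sum_j2^{-j}\min\big(1,4^j|t-u|_\T^2\big)\leq C\theta|t-u|_\T.$$
For $n\leq N$ let
$$z_n=z_*+\int X\,\d\nu_n+\frac{\mathbf e}n,\qquad p_n=P(s_n)+an^{-\beta}\mathbf e.$$
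Then $\langle p_m-p_n,z_m-z_n\rangle=\theta\Gamma(n,m)+a\Sigma_\beta(n,m)$. By Lemmas \ref{orbit} and \ref{ext} there is a map $F:\Hi\to Q$ which satisfies \eqref{coco} and $F(z_n)=p_n$. We define
$$g(y,m)=\bar g(y)+g_{F(z(m))}(y).$$

Let $p=F(z(m))$ and $p'=F(z(m'))$, and let $\Lambda$ be the Lipschitz constant of $g_p-g_{p'}$. By \eqref{coco},
$$c\|p-p'\|^{1+1/\beta}\leq\int\big(g(y,m)-g(y,m')\big)\,\d(m-m')(y)\leq\Lambda\,\d_1(m,m').$$
In particular $g$ is monotone. For each $\eps\in(0,1)$ the numbers $\mu_i^{-1/2}\delta_i^\eps$ are bounded, so
$$\Lambda\leq C\sup_i\min\big(\mu_i^{-1/2}\|p-p'\|,\delta_i\big)+C\|p-p'\|\leq C_\eps\|p-p'\|^{1-\eps}.$$
Combining the two estimates gives $\Lambda\leq C_\eps\d_1(m,m')^{(1-\eps)/(\eps+1/\beta)}$. For small $\eps$ the exponent exceeds $\beta'$. Since $\Lambda$ is bounded and the functions $g_p$ have a common compact support, $(*_{\beta'})$ holds.

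\medskip\noindent\emph{The play.} In the first round, let the players of each $B_i$ move according to \eqref{endpoint} with $t=0$. Let those of $B_*$ move at constant speed to $y_*$, which is allowed for $M$ large. Then $z(e_1\sharp\bar\eta_1)=z_1$. By induction, for $n\leq N$ we have $z(e_1\sharp\bar\eta_n)=z_n$, and round $n+1$ is given by \eqref{endpoint} with $t=s_n$.

Since \eqref{static} is uniformly convex and $Y$ is bi-Lipschitz, a round played with phase $u$ has regret against $\bar\eta_n$ at least
$$c\sum_i\mu_i\delta_i^2\,|\xi_i(s_n)-\xi_i(u)|^2\geq c\,\theta\big(1-\cos(s_n-u)\big),$$
where we kept only the terms with $j=0$. Integrating against $\nu_n$ and using \eqref{BV}, we get $\phi_n\geq c\theta$ for $n_0\leq n\leq N$, with $n_0$ independent of $N$. This proves (b) and the first claim in (a).

In case (a), $z(e_1\sharp\eta_{n+1})=z_*+X(s_n)$ does not converge. So $(\eta_n)$ does not converge, and neither does $(\bar\eta_n)$, by continuity of $\Theta$.
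\end{proof}

\section{Appendix}

We prove Lemma \ref{ext} by Minty's method for extension theorems of Kirszbraun type \cite{Minty}. It rests on a moment inequality of a classical kind (see von Bahr, Esseen \cite{vBE} and Cox, Kemperman \cite{CK}), whose proof we include.

\begin{lemma}\label{moment}
Let $\gamma\geq2$. Let $Y,Y'$ be independent, identically distributed, centred random vectors taking finitely many values in a Hilbert space. Then $\E\|Y-Y'\|^\gamma\geq2\,\E\|Y\|^\gamma$.
\end{lemma}

\begin{proof}
In finite dimension, $\|y\|^\gamma$ is a constant multiple of the average of $|\langle y,v\rangle|^\gamma$ over unit vectors $v$. So we may assume that $Y$ is real. For $\gamma=2$ there is equality.

For $2<\gamma<3$ we have
$$|y|^\gamma=c_\gamma\int_0^\infty\big(\cos sy-1+\tfrac12s^2y^2\big)s^{-1-\gamma}\,\d s,\qquad c_\gamma>0.$$
It follows that
$$\E|Y-Y'|^\gamma-2\E|Y|^\gamma=c_\gamma\int_0^\infty\big|\E e^{\mathrm isY}-1\big|^2s^{-1-\gamma}\,\d s\geq0.$$

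For $\gamma\geq3$ the second derivative of $|y|^\gamma$ is convex. By Jensen's inequality, $h(y)=\E|y-Y'|^\gamma-|y|^\gamma$ is then convex. Hence $\E h(Y)\geq h(0)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ext}]
Let $\gamma=1+1/\beta$. By Zorn's lemma it suffices to extend $F$ to one more point $z$. By compactness of $Q$ it suffices to consider finitely many points $z_i$ of the domain, with values $p_i=F(z_i)$, and to find $p\in Q$ such that
$$f_i(p):=c\|p-p_i\|^\gamma-\langle p-p_i,z-z_i\rangle\leq0\qquad\text{for all }i.$$
Suppose that there is no such $p$. The $f_i$ are convex and continuous, so the minimax theorem gives a convex combination $\sum\lambda_if_i$ which is positive on $Q$. But at $p=\sum\lambda_ip_i$, inequality \eqref{coco} and Lemma \ref{moment} give
\begin{align*}
\sum_i\lambda_i\langle p-p_i,z-z_i\rangle&=\frac12\sum_{i,j}\lambda_i\lambda_j\langle p_i-p_j,z_i-z_j\rangle\\
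&\geq\frac c2\sum_{i,j}\lambda_i\lambda_j\|p_i-p_j\|^\gamma\geq c\sum_i\lambda_i\|p-p_i\|^\gamma.
\end{align*}
This says that $\sum\lambda_if_i(p)\leq0$, a contradiction.
\end{proof}

\end{document}
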